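# Bounded Regret in Continuous-time Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for learning to control an ordinary differential equation (ODE) with kernel models grow at least like $\sqrt N$ in the number of episodes and exponentially in the horizon $T$. We show that, in the setting of Treven et al. (2023), both dependencies can be avoided for common kernels. Our algorithm plans optimistically over the dynamics that reproduce the measured states. With one measurement per episode, its regret is $\mathcal O(T)$ for the linear kernel and $\mathcal O(T^{d+1})$ for the RBF kernel in $d$ state-action dimensions, uniformly in $N$. For Matérn kernels with smoothness $\nu\ge1$ and equidistant measurements, we determine the minimax rate in $N$ up to logarithmic factors. These results use the exact state measurements that the setting provides. We also treat noisy states without derivative measurements, a case that Treven et al. left open, and obtain sublinear regret for every Matérn kernel.

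## 1 Introduction

Many control problems in engineering and the sciences are described by ODEs, and measuring such systems is often expensive. A reinforcement learning (RL) agent must then choose both a policy and the times at which it observes the system. Treven et al. (2023) formalize the second choice as a measurement selection strategy (MSS). For dynamics in a reproducing kernel Hilbert space (RKHS), their algorithm OCoRL has regret

$$\mathcal O\big(\beta_NT^2e^{LT}\sqrt{N\gamma_N}\big)\tag{1}$$

with high probability. Here $\gamma_N$ is the maximum information gain, $\beta_N$ is of order $\sqrt{\gamma_N}$, and $L$ is the closed-loop Lipschitz constant. Later analyses of this problem also give rates of at least $\sqrt N$ (Zhao et al., 2025a; Iten et al., 2026).

A measurement in this setting consists of the exact state and a noisy state derivative. OCoRL regresses the derivative on the state and action, and therefore pays for the noise. However, two nearby exact states already determine the derivative almost exactly. The questions we study are when to measure them, how low the regret can then be, and what remains possible once the states are noisy too.

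**Contributions.** We propose an optimistic algorithm that fits trajectories and ignores the derivative observations.

- We introduce a *discounted* MSS that takes one measurement per episode. For linear and RBF kernels, its regret is bounded in $N$ and polynomial in $T$.
- For Matérn kernels, we prove a faster rate under the equidistant MSS, together with a matching lower bound for $\nu\ge1$. The rate is governed by the state dimension $d_x$ and input dimension $d_u$ through
$$\alpha:=\min\Big\{1,\ \frac{\nu}{d_u},\ \frac{\nu+1/2}{d-1},\ \frac{\nu+1}{d}\Big\},\qquad d=d_x+d_u.\tag{2}$$
- With one noisy state per episode and no derivatives, we match the order of (1) in $N$ for linear and RBF kernels and improve it for Matérn kernels.

The table lists the dependence on $N$, with logarithms omitted in the last row.

| Kernel | Treven et al. (2023) | Same setting (Theorem 3) | Noisy states only (Theorem 5) |
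|---|---|---|---|
| Linear | $\sqrt N\log N$ | $1$ | $\sqrt N\log N$ |
| RBF | $\sqrt N\log^{d+1}N$ | $1$ | $\sqrt N\log^{d+1}N$ |
| Matérn | $N^{\frac12+\frac d{2\nu+d}}$ | $N^{1-\alpha}$ | $N^{\frac12+\frac d{2\nu+2d}}$ |

## 2 Problem setting

Let $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal U\subset\mathbb R^{d_u}$, with $d_x,d_u\ge1$, and put $\mathcal Z=\mathcal X\times\mathcal U$. For dynamics $f$ and a policy $\pi:\mathcal X\to\mathcal U$, let $x^{f,\pi}$ solve $\dot x=f(x,\pi(x))$ from the known initial state $x_0$. Write $z^{f,\pi}=(x^{f,\pi},\pi(x^{f,\pi}))$. Given a known running cost $c$ and a horizon $T\ge1$, define

$$C(\pi,f):=\int_0^Tc(z^{f,\pi}(t))\,dt,\qquad \pi^*\in\arg\min_{\pi\in\Pi}C(\pi,f^*).$$

The true dynamics $f^*$ are unknown. In episode $n$ we deploy $\pi_n\in\Pi$ and denote the resulting trajectory by $x_n$ and $z_n$.

**Definition 1** (MSS; Treven et al., 2023). An MSS $S$ selects, for each episode $n$, a set $S_n\subset[0,T]$ of $m_n$ times. The selection may depend on earlier data.

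For each $t\in S_n$ we observe $z_n(t)$, and $\dot x_n(t)$ corrupted by noise of variance $\sigma^2$. This is the observation model of Treven et al. We replace it with a weaker one in Section 3.3.

**Performance measure.** The regret of episode $n$ is $r_n:=C(\pi_n,f^*)-C(\pi^*,f^*)$. The cumulative regret is $R_N(S):=\sum_{n\le N}r_n$.

### 2.1 Assumptions

Norms on $\mathbb R^m$ are Euclidean.

**Assumption 1** (Lipschitz continuity). The cost is $L_c$-Lipschitz, and $\Pi$ is a set of $L_\pi$-Lipschitz policies, for instance the set of all of them.

**Assumption 2** (RKHS dynamics). We have $\mathcal Z\subset[0,1]^d$ and a kernel with $k(z,z)\le1$. Let $\mathcal F$ consist of all $L_f$-Lipschitz dynamics whose coordinates have RKHS norm at most $B$ and whose trajectories stay in $\mathcal X$ on $[0,T]$ for every $\pi\in\Pi$. The class $\mathcal F$ is known and contains $f^*$.

Up to normalization, these are the conditions under which Treven et al. obtain their kernel-specific rates. We write

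$$L:=L_f(1+L_\pi)>0,\qquad L_c':=L_c(1+L_\pi),\qquad V:=B\sqrt{d_x}.$$

Every $f\in\mathcal F$ satisfies $\|f(z)\|\le V$. Constants hidden in $\mathcal O$ and $\lesssim$ depend only on $d,k,B,L_f,L_\pi,L_c$. Those in $\mathcal O_T$ may also depend on $T$.

## 3 Optimistic Trajectory-matching Algorithm

> **Algorithm 1.** Set $\mathcal M_0=\mathcal F$. For episodes $n=1,2,\dots$:
> 1. Select $(\pi_n,f_n)\in\arg\min_{\pi\in\Pi,\,f\in\mathcal M_{n-1}}C(\pi,f)$, unless the MSS asks to repeat the previous pair.
> 2. Deploy $\pi_n$ and record $x_n(t)$ for $t\in S_n$.
> 3. Set $\mathcal M_n=\{f\in\mathcal M_{n-1}: x^{f,\pi_n}(t)=x_n(t)\text{ for all }t\in S_n\}$.

**Optimistic policy selection.** The planning rule is that of OCoRL, applied to a different set of models. Like Treven et al., we assume that the planning problem can be solved exactly. The true dynamics always lie in $\mathcal M_n$, so the resulting guarantees are deterministic.

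**Model complexity.** We use a two-scale variant of the eluder dimension of Russo and Van Roy (2013). For $\epsilon\in(0,1]$, let $\mathcal E(\epsilon)$ be the largest length of a sequence $\zeta_1,\zeta_2,\ldots\in\mathcal Z$ for which there are $g_i\in\mathcal F-\mathcal F$ with

$$\|g_i(\zeta_i)\|>\epsilon\quad\text{and}\quad\sum_{l<i}\|g_i(\zeta_l)\|^2\le\epsilon^4\qquad\text{for all }i.\tag{3}$$

It counts how often two models can disagree at a new point while almost agreeing at all earlier points.

### 3.1 Measurement selection strategies (MSS)

**Equidistant.** Following Treven et al., we set $S_n^{\rm EQI}=\{T/n,2T/n,\dots,T\}$, so that $m_n=n$.

**Discounted.** We would like to measure where the uncertainty on the true trajectory is largest. We know only the planned trajectory, which becomes less reliable over time. We therefore discount the uncertainty along it at a rate that outweighs the separation of the two trajectories.

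Fix $K\ge\max\{1,e^{4LT}/L\}$. Round $j$ consists of episodes $2j-1$ and $2j$, and the second repeats the policy of the first. Let $\hat z_j:=z^{f_{2j-1},\pi_{2j-1}}$ be the planned trajectory, and define

$$w_j(z):=\sup_{f,f'\in\mathcal M_{2j-2}}\|f(z)-f'(z)\|,\qquad t_j\in\arg\max_{0\le t\le T}e^{-4Lt}\,w_j(\hat z_j(t)).$$

Choose $t_j'\in[0,T]$ with $|t_j'-t_j|=\min\{1/2,(LVK^2j^3)^{-1}\}$. We set $S^{\rm DSC}_{2j-1}=\{t_j\}$ and $S^{\rm DSC}_{2j}=\{t_j'\}$. Thus $m_n=1$, as for the oracle MSS of Treven et al., but no advance knowledge of the true trajectory is needed.

**Proposition 1.** For every $N$, Algorithm 1 satisfies

$$R_N(S^{\rm DSC})\le2L_c'\sqrt{d_x}\,T\Big(6+\int_0^1\min\{N,\mathcal E(a/K)\}\,da\Big).$$

The proof is in Appendix A.1. The exponential in $T$ enters only through the argument of $\mathcal E$. If $\mathcal E(\epsilon)$ is polylogarithmic in $1/\epsilon$, the regret is therefore polynomial in $T$.

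### 3.2 Modeling dynamics with common kernels

**Lemma 2.** There is a constant $\epsilon_0\in(0,e^{-3}]$, depending only on $d,k,B$, such that for $\epsilon\le\epsilon_0$,

$$\mathcal E(\epsilon)\lesssim\begin{cases}1&\text{linear},\\ \big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)^d&\text{RBF},\\ \epsilon^{-d/\nu}&\text{Matérn with smoothness }\nu>0.\end{cases}$$

From now on, $K:=\max\{1/\epsilon_0,1/L\}\,e^{4LT}$. Our main result follows. It is proved in Appendices A.2 and A.3.

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 1 satisfies the following bounds for all $N$.

(a) With one measurement per episode,

$$R_N(S^{\rm DSC})\le\begin{cases}\mathcal O(T)&\text{linear},\\ \mathcal O\big(T\,(T/\log 2T)^d\big)&\text{RBF},\\ \mathcal O\big(Te^{4LTd/\nu}\big)&\text{Matérn, }\nu>d,\\ \mathcal O\big(Te^{4LT}\log 2N\big)&\text{Matérn, }\nu=d,\\ \mathcal O\big(Te^{4LT}N^{1-\nu/d}\big)&\text{Matérn, }\nu<d.\end{cases}$$

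For every Matérn kernel, we also have $R_N(S^{\rm DSC})\le\mathcal O(Te^{LT}N^{1-b})$ with $b=\min\{1,\nu/(4d)\}$.

(b) For every Matérn kernel, with $\alpha$ as in (2),

$$R_N(S^{\rm EQI})\le\mathcal O_T\big(N^{1-\alpha}\log^42N\big).$$

(c) For every kernel, with constants that may also depend on the $\sigma$ used to define $\gamma_N$,

$$R_N(S^{\rm DSC})\le\mathcal O\big(Te^{4LT}\sqrt{N\gamma_N}\big),\qquad R_N(S^{\rm EQI})\le\mathcal O\big(Te^{LT}(\sqrt{N\gamma_N}+\log2N)\big).$$

Part (a) improves on (1) in $N$ and $T$ simultaneously for all three kernel families. For Matérn kernels this follows from its last statement: the inequality $1-\frac{\nu}{4d}<\frac12+\frac d{2\nu+d}$ is equivalent to $2\nu^2-3\nu d+2d^2>0$, which always holds. Part (c) removes the factor $\beta_N$ for arbitrary kernels.

For $\nu<d$, part (b) is faster than $N^{1-\nu/d}$, the optimal rate for noise-free Matérn bandits in dimension $d$ (see Iwazaki, 2025). The gain comes from the geometry of trajectories. A slow trajectory stays near $x_0$, where there is little to learn. A fast one spends little time in any small region where the model is wrong. The next theorem shows that the exponent in (b) cannot be improved.

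**Theorem 4.** Let $\mathcal Z=[0,1]^d$, and let $k$ be an RBF kernel or a Matérn kernel with $\nu\ge1$. There are positive constants $B,L_f,L_\pi,L_c,\kappa,T_0$, depending only on $k$ and $d$, with the following property. For every $N$ and each case below, there are $x_0$, $c$ and $\Pi$ such that every randomized algorithm has, for some $f^*\in\mathcal F$,

$$\mathbb E R_N\ge\begin{cases}\kappa N^{1-\alpha}&\text{Matérn, }T=1,\\ \kappa T\min\{N,e^{\kappa T}\}&\text{Matérn, }T\ge T_0,\\ \kappa T\min\{N,(T/\log T)^{d_u}\}&\text{RBF, }T\ge T_0.\end{cases}$$

This holds even if the algorithm observes entire trajectories without noise.

The proof is in Appendix A.4. For bounds that are uniform in $N$, exponential dependence on $T$ is thus unavoidable for Matérn kernels. For the RBF kernel, the optimal power of $T$ lies between $d_u+1$ and $d+1$.

Theorem 4 takes the worst case over policy classes. Its second bound, and its first when $\alpha\in\{1,\nu/d_u\}$, hold for the class of all $L_\pi$-Lipschitz policies. The remaining cases use finite subclasses.

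### 3.3 Learning from noisy states

Theorem 3 needs exact states. Suppose now that the learner receives only

$$y_n=x_n(t_n)+\xi_n.$$

We assume $\mathbb E\,e^{\langle v,\xi_n\rangle}\le e^{\varsigma^2\|v\|^2/2}$ for all $v$, conditionally on the past and on $t_n$. The closed-loop system is unchanged, so the noise affects only the recorded data. We draw $t_n$ uniformly from $[0,T]$, as Zhao et al. (2025a) do for derivative measurements.

Fix $N$, $\delta\in(0,1)$ and a finite $\epsilon$-net $\mathcal G\subset\mathcal F$ in the supremum norm. Put

$$\bar\epsilon:=\epsilon e^{LT}/L,\qquad\beta:=1+3N\bar\epsilon^2+(8\varsigma^2+4d_x)\log(2|\mathcal G|/\delta).$$

We run Algorithm 1 with the model sets

$$\mathcal M_n:=\Big\{f\in\mathcal G:\mathcal L_n(f)\le\min_{\mathcal G}\mathcal L_n+\beta\Big\},\qquad\mathcal L_n(f):=\sum_{i\le n}\|y_i-x^{f,\pi_i}(t_i)\|^2.$$

To state the result, let $\phi$ be a feature map of $k$ and define its Kolmogorov widths

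$$\rho_r:=\inf_{\dim E\le r}\ \sup_{z\in\mathcal Z}\operatorname{dist}(\phi(z),E).$$

They do not depend on the choice of $\phi$.

**Theorem 5.** Let $\Gamma:=\min_{r\ge1}\{r\log(1+N)+N\rho_r^2/\beta\}$. Under Assumptions 1 and 2, with probability at least $1-\delta$,

$$R_N\le\mathcal O\big(T^2e^{LT}\sqrt{N\beta\Gamma}\big).$$

For fixed $T,\varsigma,\delta$ and a suitable net, this bound is of order at most

- $\sqrt N\log N$ for the linear kernel,
- $\sqrt N\log^{d+1}N$ for the RBF kernel,
- $N^{\frac12+\frac d{2\nu+2d}}\sqrt{\log N}$ for Matérn kernels.

The Matérn rate is sublinear for every $\nu>0$, whereas (1) requires $\nu>d/2$. The proof is in Appendix A.5. It compares the trajectory error with a linear operator applied to $f-f^*$. This operator depends on the unobserved true trajectory, but the algorithm never needs to compute it.

**Summary.** Exact trajectory matching with the discounted MSS gives bounded regret for sufficiently smooth kernels. With the equidistant MSS, it attains the minimax Matérn rate up to logarithms. Least-squares matching gives sublinear regret from noisy states alone.

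## 4 Related work

**Continuous-time reinforcement learning.** The problem, the optimistic planning rule, the Grönwall comparison and the idea of measuring at uncertain points of a planned trajectory come from Treven et al. (2023). Iten et al. (2026) replace joint optimism with an exploration bonus and obtain regret of order $\sqrt{N(\gamma_N+\log N)^3}$ under the equidistant MSS. Zhao et al. (2025a) cover general function classes with one random measurement per episode, at a $\sqrt N$ rate that is exponential in $T$. Treven et al. (2024) obtain polynomial dependence on $T$, at a rate of at least $\sqrt N$, for piecewise constant controls with Gaussian transition noise.

Zhao et al. (2025b) learn diffusions from exact states and prove variance-dependent, nearly horizon-free bounds. These involve bracketing numbers of transition densities. The transition laws of ODEs are point masses, so those bounds do not cover an RKHS ball of ODEs.

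**Deterministic and kernelized reinforcement learning.** Optimism over all hypotheses consistent with the data is well established in discrete time (Wen and Van Roy, 2013; Yang et al., 2019). In particular, Wen and Van Roy bound the number of suboptimal episodes by an eluder dimension. Every transition is observed in these works, so measurement times play no role. Hu and Simchi-Levi (2026) study minimax regret for Sobolev kernels in discrete-time Markov decision processes.

**Kernel bandits and approximation.** Iwazaki (2025) proves bounded regret for noise-free RBF bandits and, up to logarithms, the bandit counterparts of the Matérn rates in Theorem 3(a). Our counting argument is close to that analysis. The determinant estimate behind Lemma 2 adapts a technique from greedy approximation (DeVore et al., 2013; Santin and Haasdonk, 2017). Our lower bounds hide a bump among many candidates, as in Bull (2011).

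Theorem 5 uses least-squares confidence sets in the manner of Russo and Van Roy (2013) and the elliptical potential argument (Abbasi-Yadkori et al., 2011). Its Matérn exponent equals the one that Whitehouse et al. (2023) obtain for GP-UCB with direct function evaluations. The trajectory integrals in its proof are the occupation kernels of Rosenfeld et al. (2019).

## 5 Conclusion

In the setting of Treven et al. (2023), one state measurement per episode suffices for regret that is bounded in $N$ and polynomial in $T$ for linear and RBF dynamics. We also identified the minimax exponent for Matérn dynamics and proved sublinear regret from noisy states without derivatives.

Our guarantees are statistical and assume a planning oracle. We have not determined the optimal power of $T$ for the RBF kernel, the optimal Matérn rate with one measurement per episode, or the optimal rates under state noise.

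## A Theory

Appendix A.1 proves Proposition 1. Appendix A.2 proves Lemma 2 and parts (a) and (c) of Theorem 3, and Appendix A.3 proves part (b). Theorems 4 and 5 are proved in Appendices A.4 and A.5. Standard facts are collected in Appendix A.6.

### A.1 Bounding Regret with the Model Complexity

**Lemma 6.** Let $f\in\mathcal F$ and $\pi\in\Pi$. Put $g=f-f^*$ and $e=x^{f,\pi}-x^{f^*,\pi}$. For both $\tilde z=z^{f,\pi}$ and $\tilde z=z^{f^*,\pi}$,

$$\|e(t)\|\le\int_0^t\exp(L(t-\tau))\,\|g(\tilde z(\tau))\|\,d\tau.$$

Moreover, $|C(\pi,f)-C(\pi,f^*)|\le L_c'\int_0^T\|e(t)\|\,dt$.

*Proof.* Add and subtract $f^*(z^{f,\pi})$ or $f(z^{f^*,\pi})$ in the equation for $\dot e$. This gives $\|\dot e\|\le L\|e\|+\|g(\tilde z)\|$, and Grönwall's inequality yields the first claim. The second holds because $x\mapsto c(x,\pi(x))$ is $L_c'$-Lipschitz. ∎

Write $e_n:=x^{f_n,\pi_n}-x_n$ and $g_n:=f_n-f^*$. With exact states, optimism gives $C(\pi_n,f_n)\le C(\pi^*,f^*)$. Hence

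$$r_n\le L_c'\int_0^T\|e_n(t)\|\,dt.\tag{4}$$

**Lemma 7.** Suppose the trajectories of $f,f'\in\mathcal F$ under $\pi$ agree at two times $t\ne t'$. At their common state-action pair $z$ at time $t$,

$$\|f(z)-f'(z)\|\le LV|t-t'|.$$

*Proof.* Both velocities are $LV$-Lipschitz in time. So $f(z)$ and $f'(z)$ are each within $LV|t-t'|/2$ of the common difference quotient. ∎

For the discounted MSS, let $\zeta_j:=z_{2j-1}(t_j)$ and $\omega_j:=w_j(\zeta_j)$. Lemma 7 gives

$$\|f(\zeta_l)-f'(\zeta_l)\|\le K^{-2}l^{-3}\qquad\text{for all }l<j\text{ and }f,f'\in\mathcal M_{2j-2}.\tag{5}$$

**Lemma 8.** Both episodes of round $j$ have regret at most $L_c'\sqrt{d_x}\,T\min\{1,K\omega_j\}$.

*Proof.* Let $n=2j-1$ and $W=\max_te^{-4Lt}w_j(\hat z_j(t))$. Since $f_n,f^*\in\mathcal M_{2j-2}$, Lemma 6 gives

$$\|e_n(t)\|\le\int_0^te^{L(t-\tau)}We^{4L\tau}\,d\tau\le\frac{We^{4Lt}}{3L}.$$

The function $w_j$ is a supremum of $2L_f$-Lipschitz functions, so $x\mapsto w_j(x,\pi_n(x))$ is $2L$-Lipschitz. The maximum defining $W$ is attained at $t_j$. Therefore

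$$\omega_j\ge We^{4Lt_j}-2L\|e_n(t_j)\|\ge\tfrac13We^{4Lt_j}\ge\tfrac13W.$$

It follows that $\|e_n(t)\|\le K\omega_j$ for all $t$. Also $\|e_n(t)\|\le\sqrt{d_x}$, because both trajectories stay in $\mathcal X$. Now apply (4). ∎

*Proof of Proposition 1.* Summing over the $\lceil N/2\rceil$ rounds,

$$\sum_j\min\{1,K\omega_j\}=\int_0^1\#\{j:\omega_j>a/K\}\,da.$$

Fix $a\in(0,1)$, and put $\epsilon=a/K$ and $j_0=\lceil a^{-4/5}\rceil$. For each $j>j_0$ with $\omega_j>\epsilon$, some difference $g$ of two models in $\mathcal M_{2j-2}$ has $\|g(\zeta_j)\|>\epsilon$. By (5),

$$\sum_{j_0<l<j}\|g(\zeta_l)\|^2\le K^{-4}j_0^{-5}\le\epsilon^4.$$

The points $\zeta_j$ of these rounds therefore satisfy (3), and the integrand is at most $j_0+\min\{N,\mathcal E(a/K)\}$. Since $\int_0^1\lceil a^{-4/5}\rceil\,da\le6$, Lemma 8 completes the proof. ∎

### A.2 Bounding Model Complexities

**Lemma 9.** If a sequence of length $D$ satisfies (3), then

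$$\epsilon\le\kappa_1\prod_{i=1}^D\max\{\rho_{\lfloor i/2\rfloor},\epsilon^2\}^{1/D},\qquad\kappa_1:=\sqrt{4e\,d_x(4B^2+1)}.$$

*Proof.* Take $\phi(z)=k(z,\cdot)$, let $\mathbf K$ be the kernel matrix of the sequence, and let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis of $\mathbb R^D$. The vectors $\Phi_i=(\phi(\zeta_i),\epsilon^2\mathbf e_i)$ have Gram matrix $\mathbf K+\epsilon^4I$. We bound its determinant from both sides.

Choose a coordinate $h_i$ of $g_i$ with $|h_i(\zeta_i)|>\epsilon/\sqrt{d_x}$. The vector

$$\Big(h_i,\ -\epsilon^{-2}\sum_{l<i}h_i(\zeta_l)\mathbf e_l\Big)$$

has squared norm at most $4B^2+1$. It is orthogonal to $\Phi_1,\dots,\Phi_{i-1}$, and its inner product with $\Phi_i$ is $h_i(\zeta_i)$. A Gram determinant is the product of the squared distances of each vector from the span of its predecessors. Hence

$$\det(\mathbf K+\epsilon^4I)\ge\Big(\frac{\epsilon^2}{d_x(4B^2+1)}\Big)^D.$$

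Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $\mathbf K$. By Ky Fan's principle, $\sum_{i>r}\lambda_i\le D\rho_r^2$. Taking $r=\lfloor i/2\rfloor$ gives $\lambda_i\le(2D/i)\rho^2_{\lfloor i/2\rfloor}$. Since $D^D/D!\le e^D$,

$$\det(\mathbf K+\epsilon^4I)\le\prod_{i=1}^D\frac{4D}i\max\{\rho_{\lfloor i/2\rfloor},\epsilon^2\}^2\le(4e)^D\prod_{i=1}^D\max\{\rho_{\lfloor i/2\rfloor},\epsilon^2\}^2.$$

Comparing the two bounds proves the claim. ∎

*Proof of Lemma 2.* Let $\epsilon<\kappa_1^{-2}$, and suppose $\rho_r\le\epsilon^2$ for some $r\ge1$. If $D\ge8r$, at least three quarters of the maxima in Lemma 9 equal $\epsilon^2$, and the others are at most $1$. This would give $\epsilon\le\kappa_1\epsilon^{3/2}$, a contradiction. So $\mathcal E(\epsilon)<8r$. By Fact 16, we can take $r=d$ for the linear kernel and $r\lesssim(\log(1/\epsilon)/\log\log(1/\epsilon))^d$ for the RBF kernel.

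For Matérn kernels, consider a sequence of length $D\le\epsilon^{-2d/\nu}$. By Fact 16, the $i$-th maximum is $\lesssim i^{-\nu/d}$. Lemma 9 gives $\epsilon\lesssim(D!)^{-\nu/(dD)}\lesssim D^{-\nu/d}$, that is, $D\lesssim\epsilon^{-d/\nu}$. For small $\epsilon$, this excludes the length $\lfloor\epsilon^{-2d/\nu}\rfloor$. It also excludes all greater lengths, since (3) passes to prefixes. ∎

*Proof of Theorem 3(a).* Since $a/K\le\epsilon_0$, we may insert Lemma 2 into Proposition 1. For the linear kernel, the integral is $\mathcal O(1)$. For the RBF kernel, it is

$$\lesssim\int_0^1\Big(\frac{\log K+\log(1/a)}{\log\log K}\Big)^d\,da\lesssim\Big(\frac T{\log2T}\Big)^d.$$

For Matérn kernels, it is $\lesssim\int_0^1\min\{N,(K/a)^{d/\nu}\}\,da$. When $\nu>d$, this is $\lesssim K^{d/\nu}$. Otherwise, split the integral at $a=\min\{1,KN^{-\nu/d}\}$. This gives $\lesssim K\log2N$ for $\nu=d$ and $\lesssim KN^{1-\nu/d}$ for $\nu<d$.

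The last statement follows from $\min\{N,(K/a)^{d/\nu}\}\le N^{1-b}(K/a)^{bd/\nu}\le N^{1-b}(K/a)^{1/4}$. ∎

*Proof of Theorem 3(c).* For the discounted MSS, (5) and Fact 17 give $\sum_j\omega_j\lesssim\sqrt{N\gamma_N}$. Lemma 8 then yields the claim.

For the equidistant MSS, let $\zeta_n$ maximize $\|g_n\|$ among the points measured in episode $n$. The map $t\mapsto g_n(z_n(t))$ is $2LV$-Lipschitz. So (4) and Lemma 6 give

$$r_n\le L_c'L^{-2}e^{LT}\big(\|g_n(\zeta_n)\|+2LVT/n\big).$$

All trajectories agree at time $0$. Lemma 7 therefore applies at every measured point, paired with the preceding grid time. Hence $\sum_{l<n}\|g_n(\zeta_l)\|^2\le\sum_l(LVT/l)^2\le2(LVT)^2$. Fact 17 gives $\sum_n\|g_n(\zeta_n)\|\lesssim T\sqrt{N\gamma_N}$, and summing over $n$ completes the proof. ∎

### A.3 Bounding Regret for Matérn Kernels

In this subsection, $\lesssim$ may hide a dependence on $T$. Let $s=\nu+d/2$, let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree less than $s$, and let $q=\dim\mathcal P$.

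Fix a power of two $M$ and consider the episodes $M\le n<2M$. At each scale $h\in\{1,\frac12,\dots,\frac1M\}$, partition $[0,1]^d$ into dyadic cubes of side $h$. Using Fact 15, extend $g_n$ to $\mathbb R^d$ with $H^s$-norm $\lesssim1$. For a cube $Q$ of side $h$, put $[g_n]_Q^2:=|g_n|^2_{H^s(Q)}+h^d$. Then, at each scale,

$$\sum_Q[g_n]_Q^2\lesssim1.\tag{6}$$

Let $\mathcal K_n(Q)$ be the set of $p\in\mathcal P$ that satisfy two conditions:

- $\sup_Q|p|\le h^{-s}$;
- $|p|\le1$ at every point of $Q$ measured in episodes $M,\dots,n-1$.

Call $z\in Q$ *new at scale $h$* in episode $n$ if $|p(z)|>2q$ for some $p\in\mathcal K_n(Q)$. No point is new at scale $1$. Let $\mathcal Q_n(h)$ be the set of cubes of side $h$ in which episode $n$ measures a point that is new at scale $h$.

**Lemma 10.** (i) Each cube belongs to $\mathcal Q_n(h)$ for at most $qs\log_2M$ of these episodes.

(ii) If $z\in Q$ is not new at scale $h$ in episode $n$, then $\|g_n(z)\|\lesssim M^{-1}+h^\nu[g_n]_Q$.

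*Proof.* (i) The sets $\mathcal K_n(Q)$ are decreasing symmetric convex bodies. All of them contain $\{p:\sup_Q|p|\le1\}$, and the first is this body dilated by $h^{-s}$. Whenever $Q\in\mathcal Q_n(h)$, Fact 18 shows that the volume is at least halved. This can happen at most $\log_2h^{-sq}$ times.

(ii) Let $g$ be a coordinate of $g_n$. By Fact 15, there is $p\in\mathcal P$ with $\sup_Q|g-p|\lesssim h^\nu[g_n]_Q$. By Lemma 7, $|g|\lesssim1/M$ at all points measured in episodes $M,\dots,n-1$. Also $\sup_Q|p|\lesssim1$ and $h^s\le h^\nu[g_n]_Q$. Consequently $p/\theta\in\mathcal K_n(Q)$ for some $\theta\lesssim M^{-1}+h^\nu[g_n]_Q$. Since $z$ is not new, $|p(z)|\le2q\theta$. ∎

Let $\mu_n(Q)$ be the fraction of the $n$ measurements of episode $n$ that fall in $Q$. Let $v_n=\|\dot x_n(0)\|$, and let $\ell_n(h)$ be the smallest power of two that is at least $\max\{1,v_n/h\}$. Note that $1\le\ell_n(h)\lesssim1/h$.

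**Lemma 11.** Let $\ell=\ell_n(h)$.

(i) The curve $z_n$ meets $\lesssim\ell$ cubes of side $h$.

(ii) These cubes belong to a family of $\lesssim\ell^{d_x}h^{-d_u}$ cubes that depends on the episode only through $\ell$.

(iii) Each cube of side $h$ has $\mu_n(Q)\lesssim1/\ell$.

*Proof.* The closed-loop system is autonomous and $L$-Lipschitz. So $\dot x_n$ is Lipschitz and $\|\ddot x_n\|\le L\|\dot x_n\|$ almost everywhere. Grönwall's inequality gives, for $t\ge t_0$,

$$e^{-LT}v_n\le\|\dot x_n(t)\|\le e^{LT}v_n,\qquad\|\dot x_n(t)-\dot x_n(t_0)\|\le(e^{L(t-t_0)}-1)\|\dot x_n(t_0)\|.$$

Thus $z_n$ has length $\lesssim\ell h$, and $x_n$ stays within distance $\lesssim\ell h$ of $x_0$. This proves (i) and (ii).

Claim (iii) is trivial for $\ell=1$. Otherwise $v_n>\ell h/2$. Split $[0,T]$ into $\lceil3LT\rceil$ intervals of length at most $1/(3L)$. On an interval starting at $t_0$, the component of $\dot x_n$ in the direction of $\dot x_n(t_0)$ is at least $e^{-LT}v_n/2$, because $e^{1/3}-1<1/2$. The visits to $Q$ during that interval therefore lie in a time window of length $\lesssim h/v_n$. So $\mu_n(Q)\lesssim h/v_n+1/n$. Finally, $1/n\le h\lesssim1/\ell$. ∎

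*Proof of Theorem 3(b).* By (4), Lemma 6 and the Lipschitz continuity of $t\mapsto g_n(z_n(t))$,

$$r_n\lesssim\frac1M+\frac1n\sum_{t\in S_n}\|g_n(z_n(t))\|.$$

For each measured point, apply Lemma 10(ii) at the smallest scale at which the point is not new. Either that scale is $1/M$, or the point is new at the next finer scale. Writing $Q^+$ for the parent of $Q$, we obtain

$$\begin{aligned}r_n&\lesssim M^{-1}+M^{-\nu}+\sum_{h<1}h^\nu\sum_{Q\in\mathcal Q_n(h)}\mu_n(Q)\,[g_n]_{Q^+}\\&\lesssim M^{-\alpha}+\sum_{h<1}\frac{h^\nu}{\ell_n(h)}\sqrt{|\mathcal Q_n(h)|}.\end{aligned}\tag{7}$$

The second step uses $\alpha\le\min\{1,\nu\}$, Lemma 11(iii), the Cauchy–Schwarz inequality and (6). Each parent occurs at most $2^d$ times.

Fix $h$ and $\ell$, and put $J=\ell^{d_x}h^{-d_u}$. For the episodes with $\ell_n(h)=\ell$, Lemmas 10(i) and 11 give

$$|\mathcal Q_n(h)|\lesssim\ell,\qquad\sum_n|\mathcal Q_n(h)|\lesssim J\log2M.$$

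We bound $\sum_n\sqrt{|\mathcal Q_n(h)|}$ in three ways: termwise, by Cauchy–Schwarz, and by $\sqrt m\le m$ for integers $m\ge0$. The scale-$h$ terms of (7) for these episodes then sum to $\lesssim\Psi\log2M$, where

$$\Psi:=\frac{h^\nu}\ell\min\big\{M\sqrt\ell,\ \sqrt{MJ},\ J\big\}.$$

We claim that $\Psi\lesssim M^{1-\alpha}$.

*Case $\alpha\le1/2$.* Bound the minimum by the geometric mean of its first two entries, with weights $1-2\alpha$ and $2\alpha$. This gives

$$\Psi\le M^{1-\alpha}\,h^{\nu-\alpha d_u}\,\ell^{\alpha(d_x-1)-1/2}\lesssim M^{1-\alpha}\max\big\{h^{\nu-\alpha d_u},\ h^{\nu+1/2-\alpha(d-1)}\big\},$$

because $1\le\ell\lesssim1/h$.

*Case $\alpha>1/2$.* Use the last two entries, with weights $2-2\alpha$ and $2\alpha-1$. This gives

$$\Psi\le M^{1-\alpha}\,h^{\nu-\alpha d_u}\,\ell^{\alpha d_x-1}\lesssim M^{1-\alpha}\max\big\{h^{\nu-\alpha d_u},\ h^{\nu+1-\alpha d}\big\}.$$

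By (2), all exponents of $h$ in the two maxima are nonnegative, which proves the claim.

There are $\lesssim\log^22M$ pairs $(h,\ell)$. Hence $\sum_{M\le n<2M}r_n\lesssim M^{1-\alpha}\log^32M$. Summing over the powers of two $M\le N$ completes the proof. ∎

### A.4 Bounding Regret from Below

Given dynamics $F_0,\dots,F_J\in\mathcal F$, say that $\pi$ *tests* $i\ge1$ if $F_i$ differs from $F_0$ somewhere on $z^{F_0,\pi}$.

**Lemma 12.** Let $J\ge2$, and suppose that:

- each policy tests at most one index;
- all policies have the same cost $C_0$ under $F_0$;
- for each $i\ge1$, some policy has cost at most $C_0-\Delta$ under $F_i$.

Then every algorithm has $\mathbb ER_N\ge\Delta\min\{N,J\}/6$ for some $f^*=F_i$.

*Proof.* By uniqueness of solutions, a policy that does not test $i$ has the same trajectory under $F_i$ as under $F_0$. Its regret under $F_i$ is thus at least $\Delta$.

Fix all randomness and run the algorithm on $F_0$ for $n=\min\{N,\lfloor J/2\rfloor\}$ episodes. At least half of the indices remain untested. For each such $i$, the first $n$ episodes on $F_i$ are identical to this run and incur regret at least $n\Delta$. Average over $i$ and over the randomness. ∎

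*Proof of Theorem 4.* We use $x_0=0$ and the cost $c(x,u)=-x_1$. In this proof, subscripts on $x$, $u$ and $z$ denote coordinates. Each alternative $F_i$ adds a scalar function $b$ to the first coordinate of $F_0$.

Let $\psi$ denote a smooth radial function, in the appropriate dimension, with values in $[0,1]$. It equals $1$ on the ball of radius $1/2$ and is supported in the open unit ball. Let $h\le1/64$ and $s=\nu+d/2$. Compressing $m$ variables of a fixed smooth bump by the factor $h$ gives $H^s$-norm $\lesssim h^{m/2-s}$. As $\nu\ge1$, all Matérn perturbations below therefore have RKHS norm and Lipschitz constant $\lesssim1$.

*Construction 1: an unstable equilibrium.* Let $G(z)=\exp(-\|z\|^2/(2l^2))$, where $l$ is the length scale of $k$, and set

$$F_0(z)=(x_1(1-x_1)G(z),0,\dots,0).$$

Its coordinates lie in the RKHS for both kernel families. Under $F_0$, every policy rests at $0$ and has cost $0$.

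For Matérn kernels, let $\Pi$ contain all $L_\pi$-Lipschitz policies. For $v\in4h\mathbb Z^{d_u}\cap[0,1]^{d_u}$, set

$$b_v(z)=h^\nu\psi\big((z-(0,v))/h\big).$$

The supports are disjoint, so each policy tests at most one of these $J\asymp h^{-d_u}$ alternatives. Put $\theta=h^\nu$.

For the RBF kernel, take an integer $p\ge2$ and let $\Lambda=\{1/p,2/p,\dots,1\}$. Let $\Pi$ consist of the $J=p^{d_u}$ constant policies $v\in\Lambda^{d_u}$. Define

$$P_v(u)=\pm\prod_{j=1}^{d_u}\ \prod_{a\in\Lambda\setminus\{v_j\}}(u_j-a),$$

with the sign chosen so that $P_v(v)\ge p^{-pd_u}$. This polynomial vanishes at all other grid points. The polynomial $(1-x_1)P_v$ has degree at most $pd_u$, and its coefficients have absolute sum at most $2^{pd_u}$. By Fact 16, there is a constant $\kappa_2$ such that

$$b_v:=e^{-\kappa_2p\log p}\,(1-x_1)P_v(u)G(z)$$

has RKHS norm at most $1$. In particular, it is $1/l$-Lipschitz. Only the policy $v$ tests this alternative. Put $\theta=e^{-(\kappa_2+d_u)p\log p}$.

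In both cases all trajectories stay in $\mathcal X$. Under alternative $v$ and the constant policy $v$, the coordinate $x_1$ is nondecreasing. While $x_1\le1/2$, it satisfies $\dot x_1\ge\kappa_3(x_1+\theta)$ with $\kappa_3=\min_{\mathcal Z}G/6$. In the Matérn case, this uses $b_v=\theta$ for $x_1\le h/2$ and $\theta\le2x_1$ for $x_1\ge h/2$. Lemma 12 thus applies with

$$\Delta=\tfrac T2\min\big\{\tfrac12,\ \theta(e^{\kappa_3T/2}-1)\big\}.$$

For large $T$, the condition $\theta\ge e^{-\kappa_3T/4}$ gives $\Delta=T/4$. It is met by $h=e^{-\kappa_3T/(4\nu)}$ in the Matérn case and by some $p\asymp T/\log T$ in the RBF case. This proves the second and third bounds. For Matérn kernels and $T=1$, the choice $h=N^{-1/d_u}/64$ gives $\mathbb ER_N\gtrsim N^{1-\nu/d_u}$.

*A steerable system.* The other two constructions use Matérn kernels, $T=1$, and the following smooth $F_0$:

$$\dot x_1=\tfrac12,\qquad\dot x_j=\chi_j(x_1)\,u_1\quad(2\le j\le d_x).$$

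The $\chi_j\ge0$ are smooth, have integral $1/2$, and are supported on disjoint closed subintervals of $(0,1/8)$. All policies have the same cost under $F_0$.

For $w=(w_2,\dots,w_d)\in4h\mathbb Z^{d-1}\cap[0,1/2]^{d-1}$, define a piecewise linear policy $\pi_w$ that depends only on $x_1$. It sets $u_1=w_j$ on the support of $\chi_j$, and $u=(w_{d_x+1},\dots,w_d)$ for $x_1\ge1/8$. Its Lipschitz constant is bounded independently of $w$ and $h$. Once $x_1\ge1/8$, its trajectory is $z=(x_1,w)$.

The perturbations below satisfy $0\le b\le1/2$ and vanish unless $x_1\in[1/4,3/8]$. They keep the state in $\mathcal X$ and do not change the curve traced by $z$. Under such a perturbation, $x_1(t)\ge t/2$ for all $t$. For $t\ge3/4$, integrating along the curve gives

$$x_1(t)-\frac t2=\int\frac b{1/2+b}\,dx_1\ge\int b\,dx_1.$$

The cost therefore drops by at least $\frac14\int b\,dx_1$.

*Construction 2: a hidden tube.* Let $\Pi=\{\pi_w\}$. Fix a nonzero smooth $\chi$ with values in $[0,1]$ and support in $[1/4,3/8]$, and set

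$$b_w(z)=h^{\nu+1/2}\,\chi(x_1)\,\psi\big(((z_2,\dots,z_d)-w)/h\big).$$

Only $\pi_w$ tests $w$. Here $J\asymp h^{-(d-1)}$ and $\Delta\asymp h^{\nu+1/2}$. The choice $h=N^{-1/(d-1)}/64$ gives $\mathbb ER_N\gtrsim N^{1-(\nu+1/2)/(d-1)}$.

*Construction 3: a hidden detour.* For $a\in4h\mathbb Z\cap[\frac14+2h,\frac38-2h]$, obtain $\pi_{a,w}$ by adding $\min\{2h,(4h-2|x_1-a|)_+\}$ to the last input of $\pi_w$. Let $\Pi=\{\pi_{a,w}\}$ and

$$b_{a,w}(z)=h^\nu\psi\big((z-(a,w_2,\dots,w_{d-1},w_d+2h))/h\big).$$

A policy $\pi_{a',w'}$ with $a'\ne a$ makes no detour while $|x_1-a|<h$. Its last input is then in $4h\mathbb Z$, so it misses this bump. A policy with $a'=a$ and $w'\ne w$ is at distance at least $4h$ from the center of the bump on that stretch. Thus only $\pi_{a,w}$ tests $(a,w)$, and it passes straight through the center.

Here $J\asymp h^{-d}$ and $\Delta\asymp h^{\nu+1}$. The choice $h=N^{-1/d}/64$ gives $\mathbb ER_N\gtrsim N^{1-(\nu+1)/d}$.

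Finally, Construction 1 with $h=1/64$ gives $\mathbb ER_N\gtrsim1$ for all $N$. The largest of the four bounds for $T=1$ is of order $N^{1-\alpha}$. ∎

### A.5 Bounding Regret under State Noise

Write $\|y\|_T^2:=\frac1T\int_0^T\|y(t)\|^2dt$ and $e_n^f:=x^{f,\pi_n}-x_n$. Define the linear operator

$$(A_ng)(t):=\int_0^tg(z_n(\tau))\,d\tau,$$

which acts coordinatewise on vector-valued functions.

**Lemma 13.** For $f\in\mathcal F$ and $g=f-f^*$,

$$\|A_ng\|_T\le(1+LT)\|e_n^f\|_T,\qquad\|e_n^f\|_T\le e^{LT}\|A_ng\|_T.$$

*Proof.* We have $e_n^f(t)-(A_ng)(t)=\int_0^t[f(z^{f,\pi_n}(\tau))-f(z_n(\tau))]\,d\tau$. The norm of the right side is at most $L\int_0^t\|e_n^f\|\le LT\|e_n^f\|_T$, which gives the first claim. By Grönwall's inequality, the same identity implies

$$\|e_n^f(t)\|\le\|(A_ng)(t)\|+L\int_0^te^{L(t-\tau)}\|(A_ng)(\tau)\|\,d\tau.$$

Young's convolution inequality gives the second claim, since $1+\int_0^TLe^{Lt}dt=e^{LT}$. ∎

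Fix $\bar f\in\mathcal G$ within $\epsilon$ of $f^*$. By Lemma 6, its trajectory under any policy is within $\bar\epsilon$ of the true one.

**Lemma 14.** With probability at least $1-\delta$, the following holds for all $n\le N$: we have $\bar f\in\mathcal M_n$, and every $f\in\mathcal M_n$ satisfies $\sum_{i\le n}\|e_i^f\|_T^2\le8\beta$.

*Proof.* Fix $f\in\mathcal G$ and put $\lambda=1/(4\varsigma^2+2d_x)$. With $\eta=e_i^f(t_i)$, let

$$Y_i(f):=\|y_i-x^{f,\pi_i}(t_i)\|^2-\|\xi_i\|^2=\|\eta\|^2-2\langle\xi_i,\eta\rangle.$$

Conditionally on the past and on $t_i$, sub-Gaussianity and $\lambda\|\eta\|^2\le1/2$ give

$$\mathbb Ee^{-\lambda Y_i}\le e^{-\lambda\|\eta\|^2/2}\le1-\tfrac14\lambda\|\eta\|^2,\qquad\mathbb Ee^{\lambda Y_i}\le e^{3\lambda\|\eta\|^2/2}\le1+3\lambda\|\eta\|^2.$$

Averaging over $t_i$ replaces $\|\eta\|^2$ in the rightmost expressions by $E_i(f):=\|e_i^f\|_T^2$, which is determined by the past. Hence $\exp(\lambda\sum_{i\le n}(E_i/4-Y_i))$ and $\exp(\lambda\sum_{i\le n}(Y_i-3E_i))$ are nonnegative supermartingales.

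Let $\iota=\lambda^{-1}\log(2|\mathcal G|/\delta)$. By Ville's inequality and a union bound, with probability at least $1-\delta$,

$$\tfrac14\sum_{i\le n}E_i(f)-\iota\le\sum_{i\le n}Y_i(f)\le3\sum_{i\le n}E_i(f)+\iota\qquad\text{for all }n\le N,\ f\in\mathcal G.$$

On this event, $\mathcal L_n(\bar f)-\min_{\mathcal G}\mathcal L_n\le3N\bar\epsilon^2+2\iota\le\beta$. For $f\in\mathcal M_n$, we also get $\frac14\sum_iE_i(f)\le\sum_iY_i(\bar f)+\beta+\iota\le2\beta$. ∎

*Proof of Theorem 5.* Work on the event of Lemma 14. Optimism gives $C(\pi_n,f_n)\le C(\pi^*,\bar f)\le C(\pi^*,f^*)+L_c'T\bar\epsilon$. By Lemmas 6 and 13,

$$r_n\le L_c'T\big(\bar\epsilon+e^{LT}\|A_ng_n\|_T\big).\tag{8}$$

On the scalar RKHS,

$$A_n^*A_n=\frac1T\int_0^T\varphi_n(t)\otimes\varphi_n(t)\,dt,\qquad\varphi_n(t):=\int_0^tk(z_n(\tau),\cdot)\,d\tau.$$

Note that $\|\varphi_n(t)\|_k\le T$. Define

$$W_n:=I+\frac1{T^2\beta}\sum_{i\le n}A_i^*A_i,\qquad a_n:=\frac{\|A_nW_{n-1}^{-1/2}\|_{\rm op}^2}{T^2\beta}\le1.$$

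Lemmas 13 and 14 show that the coordinates $g_{n,j}$ of $g_n$ satisfy

$$\sum_j\langle g_{n,j},W_{n-1}g_{n,j}\rangle\le4d_xB^2+8(1+LT)^2/T^2\lesssim1.$$

Therefore $\|A_ng_n\|_T^2\lesssim T^2\beta a_n$.

The Fredholm determinants satisfy $\det W_n\ge(1+a_n)\det W_{n-1}$. Since $a_n\le2\log(1+a_n)$, we get $\sum_na_n\le2\log\det W_N$.

The eigenvalues of $W_N-I$ are at most $N$. For any subspace $E$, we have $\operatorname{dist}(\varphi_n(t),E)\le T\sup_z\operatorname{dist}(k(z,\cdot),E)$. By Ky Fan's principle, the eigenvalues after the first $r$ therefore sum to at most $N\rho_r^2/\beta$. So $\log\det W_N\le\Gamma$. Summing (8), and using the Cauchy–Schwarz inequality and $N\bar\epsilon\le\sqrt{N\beta}$, proves the general bound.

It remains to choose the nets. Any $\epsilon/2$-cover of $\mathcal F$ yields an $\epsilon$-net inside $\mathcal F$ of no greater size.

For the linear and RBF kernels, take $\epsilon=N^{-1/2}$ and $r$ with $V\rho_r<\epsilon/4$. By Fact 16, we can use $r=d$ and $r\lesssim\log^dN$, respectively. Projecting each coordinate onto the corresponding $r$-dimensional subspace and covering a ball there gives $\log|\mathcal G|\lesssim r\log N$. So both $\beta$ and $\Gamma$ are of order at most $r\log N$.

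For Matérn kernels, take $\epsilon=N^{-s/(2s+d)}$ with $s=\nu+d/2$. By Fact 15, $\beta$ is of order $N^{d/(2\nu+2d)}$. With $r=\lceil\beta\rceil$, Fact 16 gives $N\rho_r^2/\beta\lesssim N\beta^{-1-2\nu/d}$, which is of order $\beta$. Hence $\Gamma$ is of order at most $\beta\log N$. ∎

### A.6 Useful Facts and Inequalities

**Fact 15** (Sobolev spaces). Let $s=\nu+d/2$.

- The Matérn RKHS on $\mathbb R^d$ is $H^s(\mathbb R^d)$, with an equivalent norm. The RKHS on $\mathcal Z$ consists of its restrictions, with the minimal extension norm (Wendland, 2005, Chapter 10).
- For a cube $Q$ of side $h$ and $g\in H^s(Q)$, some polynomial $p$ of degree less than $s$ has $\sup_Q|g-p|\lesssim h^\nu|g|_{H^s(Q)}$. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980), combined with Sobolev embedding and scaling. Here $|\cdot|_{H^s(Q)}$ is the Sobolev–Slobodeckij seminorm, whose square is superadditive over disjoint cubes.
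- The unit ball of $H^s([0,1]^d)$ has metric entropy $\lesssim\epsilon^{-d/s}$ in the supremum norm (Birman and Solomjak, 1967).

**Fact 16** (Widths).

- For the linear kernel, $\rho_d=0$.
- For the RBF kernel with length scale $l$, $\rho_{p^d}^2\le(d/l^2)^p/p!$ for integers $p\ge1$. Moreover, $\|z^mG\|_k\le l^{|m|}\sqrt{m!}$ for every multi-index $m$, where $G(z)=e^{-\|z\|^2/(2l^2)}$.
- For Matérn kernels, $\rho_r\lesssim(r+1)^{-\nu/d}$.

*Proof.* The linear kernel has rank at most $d$.

The RBF kernel has the features $z^mG(z)/(l^{|m|}\sqrt{m!})$, which gives the norm bound. At most $p^d$ of them have $|m|<p$. With $a=\|z\|^2/l^2\le d/l^2$, the squares of the others sum to $e^{-a}\sum_{i\ge p}a^i/i!\le a^p/p!$.

For Matérn kernels, split $[0,1]^d$ into $p^d$ equal cubes. In each, place a scaled copy of a fixed unisolvent set for the polynomials of degree less than $s$. Let $E$ be the span of the kernel sections at these points. A unit-norm function orthogonal to $E$ vanishes at all of them, so by Fact 15 it is $\lesssim p^{-\nu}$ in absolute value on $[0,1]^d$. Hence $\operatorname{dist}(k(z,\cdot),E)\lesssim p^{-\nu}$, while $\dim E\lesssim p^d$. ∎

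**Fact 17** (Information gain). Let $\gamma_N=\sup\frac12\log\det(I+\sigma^{-2}\mathbf K)$, where $\mathbf K$ ranges over kernel matrices of $N$ points. Let $\sigma_j^2(\cdot)$ be the Gaussian process posterior variance given $\zeta_1,\dots,\zeta_j$, with noise variance $\sigma^2$. Every $g$ in the RKHS satisfies

$$g(z)^2\le\sigma_j^2(z)\Big(\|g\|_k^2+\sigma^{-2}\sum_{l\le j}g(\zeta_l)^2\Big).$$

This is the Cauchy–Schwarz inequality, since $\sigma_j^2(z)=\langle\phi(z),(I+\sigma^{-2}\sum_{l\le j}\phi(\zeta_l)\otimes\phi(\zeta_l))^{-1}\phi(z)\rangle$. Moreover, by Srinivas et al. (2010, Lemmas 5.3 and 5.4),

$$\sum_{j\le N}\sigma_{j-1}^2(\zeta_j)\le\frac{2\gamma_N}{\log(1+\sigma^{-2})}.$$

**Fact 18** (Cutting by a slab). Let $\mathcal K\subset\mathbb R^q$ be a symmetric convex body and $\Lambda$ a linear functional with $\max_{\mathcal K}\Lambda>2q$. Then $\mathcal K\cap\{|\Lambda|\le1\}$ has at most half the volume of $\mathcal K$.

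*Proof.* After a linear change of variables, $\Lambda$ is the first coordinate. Let $A$ be the $(q-1)$-dimensional volume of the section $\mathcal K\cap\{\Lambda=0\}$. By the Brunn–Minkowski inequality and symmetry, no parallel section is larger. The slab therefore contains volume at most $2A$. The body contains two cones over this section, each of height $2q$, so its volume is at least $4A$. ∎
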